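\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\em Proof: }}

\title{Phase-locking in heterogeneous neuronal networks\\ beyond the positivity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of phase-locked states in heterogeneous networks of spike response neurons. Chow proved linear stability when the series governing the spike time perturbations can be truncated and all of its coefficients are positive. We prove a sufficient condition which contains his, needs no truncation, and admits large negative coefficients if they obey an ordering condition. For regular states it gives nonlinear asymptotic stability. We apply it to all-to-all inhibitory networks with monotone recovery that fire in separated volleys, each completed while the synaptic current is rising. If the synaptic potential has an exponential tail, it suffices that the {\em sum} of the synaptic coefficients of each neuron be positive, for any network size and coupling strength. Conversely, consider couplings of order $1/N$, monotone recovery and uniformly transversal threshold crossings. If this sum lies below a fixed negative number for a single neuron, then the state is unstable for large $N$, whatever its phases.
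\end{abstract}

\section{Introduction}

Networks of inhibitory neurons can generate coherent rhythms, but simulations show that small differences between the cells may destroy them~\cite{wang,white}. Cells with different drives do not fire simultaneously. They fire in a volley, and the early cells begin to inhibit the late ones before these reach threshold. Here, we ask how much of this inhibition a phase-locked state can bear without losing stability.

For synchrony in a homogeneous network, the basic result is the locking theorem of Gerstner, van Hemmen and Cowan~\cite{gerstner}. Under their standard conditions, it is necessary, and in a large network sufficient, that the summed synaptic potential be rising when the neurons fire. Chow~\cite{chow} extended their method to heterogeneous neurons locked at arbitrary phases. He wrote the perturbation of each firing time as a series in the earlier perturbations. His Theorem~1 gives linear stability if the series can be truncated and {\em every} coefficient is positive. Positivity also underlies the criterion of Ermentrout for phase oscillators~\cite{ermentrout} and the later stability theorems for instantaneous, delayed pulses on general graphs~\cite{denker,timme,memm}. Without positivity one can study a characteristic equation~\cite{bressloff,coombes}, or reduce the problem by symmetry when there are clusters of identical neurons~\cite{yoshioka}. The roots must then be located case by case.

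Positivity fails in the situation described above. An inhibitory potential which is still growing contributes a negative coefficient, so each spike in a volley enters the series of the later ones with the wrong sign. Chow treated such terms by a weaker positivity condition on the return map (his Lemma~1) and by continuity of the eigenvalues (his Corollary~1). The latter gives no bound on their size.

We show that the negative terms need not be small. Theorem~\ref{thm:main} groups the neurons into volleys and allows negative coefficients within each volley, subject to an ordering condition on consecutive neurons. Chow's theorem is the case of one neuron per volley. The memory may be infinite, and for regular states (defined in Sec.~\ref{sec:lock}) the conclusion holds for the nonlinear dynamics. The main application is to all-to-all inhibition with monotone recovery, when the volleys are separated and end before the synaptic current peaks. If the synaptic potential has an exponential tail, the criterion is then simply that the summed potential be rising at every spike. Thus the negative coefficients may cancel all but an arbitrarily small part of the positive synaptic ones. For tails whose decay rate varies between two positive bounds we obtain an explicit margin.

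We also prove a necessary condition (Theorem~\ref{thm:nec}). It assumes couplings of order $1/N$, monotone recovery and uniformly transversal threshold crossings, but nothing about the phases. For large $N$, no neuron in a stable state can fire on a synaptic slope below a fixed negative value. For the exponential class just described, the two theorems give a locking theorem for heterogeneous networks which is sharp as $N\to\infty$.

Section~\ref{sec:model} describes the model and Sec.~\ref{sec:lock} its phase-locked solutions. The two theorems are proved in Sec.~\ref{sec:stab}. In Sec.~\ref{sec:N} we apply them to near synchronous and clustered states, and in Sec.~\ref{sec:disc} we discuss their limits. The appendices contain the passage from linear to nonlinear stability and an example with two neurons.

\section{Model}\label{sec:model}

We use the spike response formalism~\cite{gerstner,chow}. The potential of neuron $i$ is
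\begin{equation}
v_i(t)=I_i+\sum_{j=1}^N\sum_n K_{ij}(t-t_j^n),
\label{srm}
\end{equation}
where $I_i$ is the applied current and $t_j^n$ is the $n$th time at which $v_j$ reaches the threshold 1. The kernels vanish for $t\le0$ and tend to zero as $t\to\infty$. For $i\ne j$ they are continuous. We leave out the shape of the action potential, so that $K_{ii}$ begins with a reset, $K_{ii}(0^+)<0$.

Our theorems are stated for (\ref{srm}). The applications concern the {\em all-to-all network}
\begin{equation}
K_{ij}(t)=\eta(t)\,1_{i=j}+J\epsilon(t),
\label{all}
\end{equation}
where $\eta$ is the recovery kernel, $\epsilon$ is the synaptic kernel, and $J<0$ for inhibition. All neurons then feel the same summed synaptic potential
\[
H(t)=J\sum_{j,n}\epsilon(t-t_j^n).
\]
This form includes self-coupling. The network without self-coupling is obtained by replacing $\eta$ with $\eta-J\epsilon$, and hypotheses on $\eta$ must then be read accordingly.

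\subsection{Integrate-and-fire Model}

Suppose that $dv_i/dt=I_i-v_i+J\sum_{j,n}S(t-t_j^n)$, with a reset from 1 to 0. Integration gives (\ref{all}) with
\begin{equation}
\eta(t)=-e^{-t},\qquad \epsilon(t)=\int_0^te^{-(t-t')}S(t')\,dt',\qquad t>0.
\label{lif}
\end{equation}
We call the current $S$ a {\em finite pulse} with parameters $0<\sigma<t_0$ if it is Lipschitz, nonnegative, zero outside $(0,t_0)$, and nondecreasing on $[0,\sigma]$ with $S(\sigma)>0$. In this case $\dot\epsilon=S-\epsilon$ is Lipschitz on the whole line, and
\begin{equation}
\frac{d}{dt}\left(e^t\dot\epsilon\right)=e^t\dot S,\qquad
\epsilon(t)=Qe^{-t}\quad(t\ge t_0),\qquad Q=\int_0^{t_0}e^tS(t)\,dt.
\label{pulse}
\end{equation}

\section{Existence of Phase-locked Solutions}\label{sec:lock}

In a phase-locked state $t_i^n=(n+\phi_i)T$. We label the neurons so that $0=\phi_1\le\dots\le\phi_N<1$. When neuron $i$ fires, the spike emitted by neuron $j$ exactly $l$ cycles earlier has age $\tau_{ij}(l)=(l+\phi_i-\phi_j)T$. The threshold conditions are
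\begin{equation}
1=I_i+\sum_{j,l}K_{ij}(\tau_{ij}(l)).
\label{lock}
\end{equation}
Here and below, $\sum_{j,l}$ runs over $1\le j\le N$ and $l\ge0$, with $(j,l)\neq(i,0)$. We call the state {\em regular} if there are numbers $k_l$ with $\sum_l(1+l)k_l<\infty$, and a number $\rho_0>0$, such that the following hold.
\begin{itemize}
\item[(R1)] Each $K_{ij}$ has Lipschitz constant $k_l$ on $\{t>0:|t-lT|<2T\}$.
\item[(R2)] For $(j,l)\ne(i,0)$, the derivative $\dot K_{ij}$ exists within distance $\rho_0$ of $\tau_{ij}(l)$ and has Lipschitz constant $k_l$ there.
\item[(R3)] Each $v_i$ stays below 1 between its spikes and reaches 1 with a slope $\dot v_i>0$.
\end{itemize}
Condition (R1) makes the sums converge, and it allows algebraic tails. We define the {\em coefficients} of the state by $c_{ii}(0)=0$ and otherwise by
\begin{equation}
c_{ij}(l)=\dot K_{ij}(\tau_{ij}(l)),\qquad\mbox{so that}\qquad \dot v_i=\sum_{j,l}c_{ij}(l).
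\label{coef}
\end{equation}
We have $|c_{ij}(l)|\le k_l$, and $c_{ij}(0)=0$ for $j\ge i$. In the all-to-all network,
\begin{equation}
h_i=\dot v_i-\sum_{l\ge1}\dot\eta(lT)
\label{h}
\end{equation}
is the sum of the synaptic coefficients of neuron $i$. It is the slope of $H$ just before that neuron fires.

\subsection{Volleys of integrate-and-fire neurons}\label{sec:exist}

We now exhibit regular heterogeneous states for every $N$. Take (\ref{lif}) with a finite pulse and $J=-g/N$, $g>0$. Put
\[
E=\sum_{l\ge1}\dot\eta(lT)=\frac1{e^T-1}.
\]
Choose $T>\sigma+t_0$ and any phases with $\phi_NT\le\sigma$ and $h_N>0$, and define the currents by (\ref{lock}). We claim that the state is regular once $T$ exceeds a value that depends only on $g$ and the pulse.

Only (R3) needs proof. No synaptic current decreases during $[\sigma+t_0-T,\sigma]$, so $e^t\dot H$ is nonincreasing there by (\ref{pulse}). Since $h_N>0$, we get $\dot H>0$ on $[\sigma+t_0-T,t_N^0]$. Hence $v_i$ has positive slope on $[\sigma+t_0-T,t_i^0]$, and $I_i=1+E-H(t_i^0)\le I_1$. No synaptic current flows at $t=0$, so
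\begin{equation}
I_1-1=\dot v_1\le E\left(1+gQe^{\phi_NT}\right).
\label{v1}
\end{equation}
The rest of the cycle lies within a time $\sigma+t_0$ of the reset. There $v_i\le I_1(1-e^{-\sigma-t_0})$, which is less than 1 for large $T$ because $E\to0$. This proves the claim.

\section{Stability of phase-locking}\label{sec:stab}

Displace the firing times to $(n+\phi_i)T+\delta_i(n)$. We prescribe $\delta(n)$ for $n<0$ and let the threshold rule generate the later spikes. The state is {\em stable} if $\sup_{n\ge0}\|\delta(n)\|$ tends to zero with $\sup_{n<0}\|\delta(n)\|$, and {\em unstable} otherwise. Here $\|\cdot\|$ is the maximum norm. It is {\em asymptotically stable} if it is stable and, for all small enough perturbations, the $\delta_i(n)$ tend to a common limit as $n\to\infty$.

Linearizing the threshold condition gives Chow's series
\begin{equation}
\dot v_i\,\delta_i(n)=\sum_{j,l}c_{ij}(l)\,\delta_j(n-l).
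\label{series}
\end{equation}
It has the solution $\delta(n)=z^{-n}x$ when $L(z)x=0$, where
\[
L(z)={\rm diag}(\dot v_i)-\sum_{l\ge0}c(l)z^l,\qquad |z|\le1.
\]
A uniform shift in time corresponds to $z=1$ and $x=\one=(1,\dots,1)^{\top}$. To remove it, we write
\[
L(z)\one=(1-z)m(z),\qquad m_i(z)=\sum_j\sum_{l\ge1}c_{ij}(l)(1+z+\dots+z^{l-1}).
\]
Let $\tilde L(z)$ be $L(z)$ with its first column replaced by $m(z)$. Then
\begin{equation}
\det L(z)=(1-z)\Delta(z),\qquad \Delta(z)=\det\tilde L(z).
\label{Delta}
\end{equation}
For a truncated series, the zeros of $\det L$ are the reciprocals of the nonzero eigenvalues of the return map in Ref.~\cite{chow}. Stability in the sense used there means that $\Delta$ has no zero in $|z|\le1$. The next lemma, proved in Appendix~\ref{app:non}, justifies this test for the full dynamics.

\begin{lemma}\label{lem:non}
A regular phase-locked state is asymptotically stable if $\Delta$ has no zero in $|z|\le1$. It is unstable if $\Delta$ has a zero in $|z|<1$.
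\end{lemma}

To state our sufficient condition, we partition the neurons into groups of consecutive indices, called {\em volleys}. We split the coefficients as
\begin{equation}
c_{ij}(l)=q_i(l)\,1_{i=j}+a_{ij}(l)-b_{ij}\,1_{l=0},\qquad a_{ij}(l)\ge0,\quad b_{ij}\ge0.
\label{split}
\end{equation}
The negative part $b_{ij}$ must vanish unless $j<i$ and both neurons belong to the same volley. The recovery part $q_i$ must be the same for all members of a volley, with $q_i(0)=0$ and $\sum_ll|q_i(l)|<\infty$. We set
\[
s_i(z)=\sum_{l\ge1}q_i(l)(1-z^l),\qquad
u_i^k=\sum_{j,l}a_{ij}(l)-\sum_{j\le k}b_{ij},\qquad
h_i=u_i^{i-1}=\dot v_i-\sum_lq_i(l).
\]
This agrees with (\ref{h}) when $q_i(l)=\dot\eta(lT)$. Then $u_i^k$ is the synaptic slope that neuron $i$ would feel if its volley had stopped after neuron $k$.

\begin{theorem}\label{thm:main}
Suppose that the coefficients of a regular phase-locked state can be split as in (\ref{split}) so that:
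\begin{itemize}
\item[i)] ${\rm Re}\,s_i(z)\ge0$ for $|z|\le1$. This holds in particular if all $q_i(l)\ge0$.
\item[ii)] $h_i>0$ for every $i$.
\item[iii)] Whenever $i$ and $i+1$ belong to the same volley, there is an $r_i\in[0,1]$ with
\begin{align}
a_{i+1,j}(l)&\ge r_i\,a_{ij}(l) &&\mbox{for all } j,l,\label{orda}\\
u_{i+1}^k-\kappa&\le r_i\,(u_i^k-\kappa) &&\mbox{for } 0\le k<i,\label{ordu}
\end{align}
where $\kappa$ is the smallest value of $h$ in that volley.
\item[iv)] There is a neuron $o$ with $a_{oo}(1)>0$ which can be reached from every neuron by steps $i\to j$ with $\sum_la_{ij}(l)>0$.
\end{itemize}
Then $\Delta$ has no zero in $|z|\le1$, and the state is asymptotically stable.
\end{theorem}

\pf Let $B$ be the matrix with diagonal entries $h_i$ and off-diagonal entries $b_{ij}$. It is lower triangular, with one block for each volley, so it commutes with $s(z)={\rm diag}(s_i(z))$. By (\ref{split}),
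\[
L(z)=s(z)+B-\sum_la(l)z^l,\qquad B\one=\sum_la(l)\one .
\]
By i) and ii), the eigenvalues of $s(z)+B$ have positive real part for $|z|\le1$. Its inverse is therefore $\int_0^\infty e^{-ts(z)}e^{-tB}dt$, and $L(z)x=0$ becomes
\begin{equation}
x_i=\sum_{j=1}^N\sum_{l\ge0}\int_0^\infty p_{ijl}(t)\,e^{-ts_i(z)}z^lx_j\,dt,\qquad
p_{ijl}(t)=\left[e^{-tB}a(l)\right]_{ij}.
\label{avg}
\end{equation}
The matrix $e^{-tB}$ has negative entries in general. Nevertheless, Lemma~\ref{lem:pos} below shows that $p_{ijl}(t)\ge0$. For each $i$ these weights have total mass 1, since $P=B^{-1}\sum_la(l)$ satisfies $P\one=\one$.

Suppose that $L(z)x=0$ with $\|x\|=1$, and let $|x_i|=1$. Equation (\ref{avg}) expresses $x_i$ as an average of points in the closed unit disc. These points must all equal $x_i$ where the weight is positive. The weights are continuous in $t$, and $p_{ijl}(0)=a_{ij}(l)$. Hence
\begin{equation}
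z^lx_j=x_i\qquad\mbox{whenever } a_{ij}(l)>0.
\label{equal}
\end{equation}
Following the steps in iv), we find $|x_o|=1$. Then $zx_o=x_o$, so $z=1$. Thus $\Delta(z)\ne0$ for $z\ne1$. The same argument shows that a null vector of $L(1)$ attains its largest modulus at $o$. Applied to $x-x_o\one$, it shows that $x$ is a multiple of $\one$.

It remains to exclude $\Delta(1)=0$. In that case $X_1m(1)+L(1)\xi=0$ for a nonzero real pair $(X_1,\xi)$ with $\xi_1=0$. The previous paragraph rules out $X_1=0$, so we may take $X_1=1$. Multiplying by $B^{-1}$ gives
\begin{equation}
\xi=P\xi-w,\qquad w=B^{-1}m(1)=B^{-1}\bar q+\sum_ll\,B^{-1}a(l)\one,
\label{poisson}
\end{equation}
where $\bar q_i=\sum_llq_i(l)=\lim_{z\uparrow1}s_i(z)/(1-z)\ge0$. The vector $\bar q$ is constant on each volley. Integrating Lemma~\ref{lem:pos} over $t$ gives $w\ge0$ and $w_o\ge\int_0^\infty p_{oo1}(t)\,dt>0$. If $\xi$ is largest at $i$, then (\ref{poisson}) forces $w_i=0$, and $\xi_j=\xi_i$ whenever $P_{ij}>0$. This includes every step in iv). Hence $\xi$ is largest at $o$ and $w_o=0$, a contradiction. Lemma~\ref{lem:non} now gives asymptotic stability. $\Box$

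\begin{lemma}\label{lem:pos}
Under condition iii), all entries of $e^{-tB}\one$ and of $e^{-tB}a(l)$ are nonnegative for $t\ge0$.
\end{lemma}

\pf It is enough to treat one block of $B$. We relabel its neurons $1,\dots,N_1$. For $k<i$ we have $u_i^k\ge h_i\ge\kappa$. Since $r_i\le1$, (\ref{ordu}) implies
\begin{equation}
u_{i+1}^k\le u_i^k,\qquad 0\le k<i<N_1.
\label{mono}
\end{equation}
For $0\le k<N_1$, let $f_k$ have entries 0 for $i\le k$ and 1 for $i>k$. These vectors form a basis. Their nonnegative combinations form the cone $\mathcal C$ of nonnegative, nondecreasing vectors. The entries of $Bf_k$ are 0 for $i\le k$ and $u_i^k$ for $i>k$. Thus
\[
-Bf_k=-u_{k+1}^kf_k+\sum_{k<i<N_1}(u_i^k-u_{i+1}^k)f_i .
\]
By (\ref{mono}), $-B$ has nonnegative off-diagonal entries in this basis. Hence $e^{-tB}$ maps $\mathcal C$ into itself. In particular $e^{-tB}\one\ge0$.

The columns of $a(l)$ need not lie in $\mathcal C$. We show instead that each column $x$ has the form
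\begin{equation}
x=(B-\kappa)y+x',\qquad y\in\mathcal C,\quad x'\ge0,\quad Bx'=\kappa x'.
\label{decomp}
\end{equation}
By (\ref{mono}), $h_{i+1}\le u_{i+1}^{i-1}\le u_i^{i-1}=h_i$. So there is a $p<N_1$ with $h_i>\kappa$ for $i\le p$ and $h_i=\kappa$ for $i>p$. For $i>p$ we have $\kappa=h_i\le u_i^p\le u_{p+1}^p=\kappa$, so $b_{ij}=0$ for $p<j<i$. Therefore $Bx'=\kappa x'$ for every $x'$ supported on the indices $i>p$.

Say that a vector $x$ has level $k$ if $x_i=0$ for $i\le k$, $x_{k+1}\ge0$, and $x_{i+1}\ge r_ix_i$ for $i>k$. Such a vector is nonnegative. Each column of $a(l)$ has level 0 by (\ref{orda}). Suppose that $x$ has level $k<p$, and put $F=(B-\kappa)f_k$. Then $F_i=0$ for $i\le k$ and $F_{k+1}=h_{k+1}-\kappa>0$. Moreover $F_{i+1}\le r_iF_i$ for $i>k$, by (\ref{ordu}). Subtracting $(x_{k+1}/F_{k+1})F$ from $x$ removes the entry $k+1$ and preserves the inequalities $x_{i+1}\ge r_ix_i$ for $i>k$. The result therefore has level $k+1$. After $p$ steps we obtain (\ref{decomp}).

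Finally, $B-\kappa$ has nonnegative entries and commutes with $e^{-tB}$. Hence
\[
e^{-tB}x=(B-\kappa)\,e^{-tB}y+e^{-\kappa t}x'\ge0.\qquad\Box
\]

Taking one neuron per volley, with $q=b=0$ and $a=c$, makes condition iii) empty and gives $h_i=\dot v_i$. We obtain the following corollary.

\begin{cor}\label{cor:chow}
A regular phase-locked state with $c_{ij}(l)\ge0$ for all $i,j,l$ is asymptotically stable if its coefficients satisfy iv). This is so in particular if all $c_{ij}(1)>0$.
\end{cor}

\begin{remark}{\rm
In the proof that $\Delta\ne0$, regularity enters only through $\sum_ll|c_{ij}(l)|<\infty$. This is automatic for a truncated series, so Theorem~1 of Ref.~\cite{chow} is included in full. The maximum argument applied to (\ref{avg}) is the usual Perron--Frobenius argument. The use of step vectors to show that $\mathcal C$ is invariant comes from the theory of monotone Markov chains~\cite{keilson}. The new step is the factorization (\ref{decomp}), which turns a series with coefficients of both signs into an average.}
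\end{remark}

\subsection{A necessary condition for large networks}

Suppose that two neurons $i$ and $i+1$ of the all-to-all network have the same phase. The vector with entries $1$ and $-1$ at these two places, and zero elsewhere, is an eigenvector of $L(z)$ with eigenvalue
\begin{equation}
\dot v_i-\sum_{l\ge1}\dot\eta(lT)z^l .
\label{twin}
\end{equation}
This is positive at $z=0$ and equals $h_i$ at $z=1$. So the state is unstable if $h_i<0$. This is the familiar instability of a cluster~\cite{gerstner,yoshioka}. When the phases are distinct there is no such symmetry, and the rest of the network might hold the neuron in place. The next theorem shows that a large network cannot do so.

\begin{theorem}\label{thm:nec}
For any $0<\mu\le\Lambda$ there is an $N_0$ with the following property. Consider a regular phase-locked state of $N\ge N_0$ neurons with $c_{ij}(l)=q_i(l)1_{i=j}+w_{ij}(l)$, where $q_i(0)=0$ and, for all $i,j,l$,
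\[
q_i(l)\ge0,\quad q_i(1)\ge\mu,\quad \sum_llq_i(l)\le\Lambda,\quad
\sum_l|w_{ij}(l)|\le\frac\Lambda N,\quad \dot v_i\ge\mu .
\]
If $h_p=\sum_{j,l}w_{pj}(l)\le-\mu$ for some neuron $p$, then the state is unstable.
\end{theorem}

\pf By Lemma~\ref{lem:non}, it suffices to assume that $L(z)$ is invertible for $|z|<1$ and to bound $N$. The letter $C$ denotes constants that depend only on $\mu$ and $\Lambda$. We write $z=x+{\rm i}y$.

Let $d_i(z)=\dot v_i-\sum_lq_i(l)z^l$. Then $|d_i'|\le\Lambda$ in the unit disc and $d_i'\le-\mu$ on $[0,1]$. Since $d_p(0)>0$ and $d_p(1)\le-\mu$, the function $d_p$ has a zero $x_0\in(0,1-\mu/\Lambda]$. Put $\rho=\mu^2/(16\Lambda^2)$, and let $\mathcal R$ be the rectangle $-2\rho<x<x_0+2\rho$, $|y|<2\rho$. It lies in $|z|<1-\mu/(2\Lambda)$, where $|d_i''|\le2\Lambda^2/\mu$ by Cauchy's estimate. Hence ${\rm Re}\,d_i'\le-\mu/2$ in $\mathcal R$. As $d_i$ is real on the real axis, we obtain
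\begin{equation}
|d_i(z)|\ge\mu|y|/2\quad\mbox{in }\mathcal R,\qquad |d_i(z)|\ge\mu/2\quad\mbox{for }|z|<2\rho.
\label{dbound}
\end{equation}

Where no $d_i$ vanishes, write $L={\rm diag}(d_i)({\rm Id}-\Omega)$. Then $|\Omega_{ij}|\le\omega/N$, with $\omega=\Lambda/\min_i|d_i|$. Let $\Phi=\det({\rm Id}-\Omega)$, and let $\Psi$ be the same determinant with row $p$ replaced by row $p$ of $\Omega$. Each row of ${\rm Id}-\Omega$ has squared length at most $1+(2\omega+\omega^2)/N$. Each row of $\Omega$ has length at most $\omega/\sqrt N$. Hadamard's inequality gives
\begin{equation}
|\Phi|\le e^{\omega+\omega^2/2},\qquad \sqrt N\,|\Psi|\le\omega\,e^{\omega+\omega^2/2}.
\label{had}
\end{equation}
Now consider
\begin{equation}
F(z)=\sqrt N\left(d_p(z)\,[L(z)^{-1}]_{pp}-1\right).
\label{F}
\end{equation}
This function is analytic in the unit disc, and $F(x_0)=-\sqrt N$. By Cramer's rule, $F=\sqrt N\,\Psi/\Phi$ where no $d_i$ vanishes.

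We next bound $|\Phi|$ from below. The function $\log|\Phi|$ is harmonic where no $d_i$ vanishes. It is at most $C$ for $|z|<2\rho$, and it is zero at $z=0$ because $\Omega(0)$ is strictly lower triangular. Harnack's inequality gives $\log|\Phi({\rm i}\rho)|\ge-C$. Fix $0<y\le\rho$ and $|x-x_0|\le\rho$. By (\ref{dbound}) and (\ref{had}), for a suitable constant $C_1$ the function $U=C_1/y^2-\log|\Phi|$ is positive and harmonic in the part of $\mathcal R$ above height $y/2$. The segment from ${\rm i}\rho$ to $x+{\rm i}\rho$ stays at distance at least $\rho/2$ from the boundary of this region. Harnack's inequality along it gives $U(x+{\rm i}\rho)\le C\,U({\rm i}\rho)\le C/y^2$. Applied in the disc of radius $\rho-y/2$ about $x+{\rm i}\rho$, it gives $U(x+{\rm i}y)\le(4\rho/y)\,U(x+{\rm i}\rho)$. Thus $\log|\Phi|\ge-C/y^3$. Using (\ref{had}) and symmetry under conjugation, we conclude that
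\begin{equation}
V(z):=\max(0,\log|F(z)|)\le C_2/|y|^3\qquad\mbox{for }|z-x_0|\le\rho,
\label{V}
\end{equation}
where $C_2$ depends only on $\mu$ and $\Lambda$.

This bound is singular on the real axis. We remove the singularity by Domar's argument for the log-log theorem of Levinson~\cite{domar}. Suppose that $V(z)\ge\lambda>0$. Put $y_\lambda=(4C_2/\lambda)^{1/3}$, and suppose that the disc of radius $8y_\lambda$ about $z$ lies in the region (\ref{V}). The strip $|y|<y_\lambda$ covers at most a fraction $1/(2\pi)$ of this disc, and $V\le\lambda/4$ outside the strip. If $V<2\lambda$ throughout the disc, its mean would be at most $\lambda/4+\lambda/\pi<\lambda$. This is impossible because $V$ is subharmonic. So the disc contains a point where $V\ge2\lambda$.

Start at $x_0$ with $\lambda=\frac12\log N$ and repeat this step. The radii sum to less than $40y_\lambda$. If $40y_\lambda\le\rho$, then $V$ is unbounded on $|z-x_0|\le\rho$, which contradicts the analyticity of $F$. Hence $40y_\lambda>\rho$, and this bounds $N$. $\Box$

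\begin{remark}{\rm
For two neurons, Theorem~2 of Ref.~\cite{chow} gives a different necessary condition, $G'(\phi)>0$, following van Vreeswijk, Abbott and Ermentrout~\cite{vrees}. We do not use it, because it can fail for a stable heterogeneous pair. An example is given in Appendix~\ref{app:two}.}
\end{remark}

\section{$N$ Coupled Neurons}\label{sec:N}

We now express the stability conditions in terms of the kernels of the all-to-all network (\ref{all}). Throughout this section $q_i(l)=\dot\eta(lT)$ for $l\ge1$, so $h_i$ is the slope (\ref{h}) of the summed synaptic potential.

\subsection{Near Synchrony and Clustered States}

Suppose that each volley lasts at most a time $\sigma$. Suppose also that successive volleys, including those in successive cycles, are separated by gaps of at least $t_0>\sigma$. We call this a {\em $(\sigma,t_0)$ state}. Near synchrony is the case of one volley per cycle.

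We assume that $\epsilon$ is continuously differentiable for $t>0$, with $\dot\epsilon\ge0$ on $(0,\sigma]$ and $\dot\epsilon<0$ on $[t_0,\infty)$. We also assume that there are rates $0<\gamma_0\le\gamma$ such that
\begin{equation}
\begin{array}{l}
e^{\gamma t}|\dot\epsilon(t)|\mbox{ is nondecreasing on each of }(0,\sigma]\mbox{ and }[t_0,\infty),\\[2pt]
e^{\gamma_0t}|\dot\epsilon(t)|\mbox{ is nonincreasing on }[t_0,\infty).
\end{array}
\label{rates}
\end{equation}
Thus the tail of $\dot\epsilon$ decays at a rate between $\gamma_0$ and $\gamma$.

\begin{prop}\label{prop:volley}
Let $J<0$, let $\epsilon$ be as above, and let $\dot\eta(lT)\ge0$ for $l\ge1$ (or, more generally, let condition i) hold). A regular $(\sigma,t_0)$ state is asymptotically stable if every neuron satisfies
\begin{equation}
h_i>\left(1-\frac{\gamma_0}{\gamma}\right)h_{i_1},
\label{crit}
\end{equation}
where $i_1$ is the first neuron in the volley of $i$. For an exponential tail, $\gamma_0=\gamma$, the condition is $h_i>0$.
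\end{prop}

\pf For $j<i$ in the same volley put $b_{ij}=-c_{ij}(0)\ge0$. If $l\ge1$, or if $l=0$ and $j$ lies in an earlier volley, then $\tau_{ij}(l)\ge t_0$ and we put $a_{ij}(l)=J\dot\epsilon(\tau_{ij}(l))>0$. All other entries are zero. This is a splitting (\ref{split}), and i) and iv) hold. Since $h_{i_1}=u_{i_1}^0>0$, (\ref{crit}) gives ii).

Let $i$ and $i+1$ share a volley. Put $r=\exp[-\gamma(\phi_{i+1}-\phi_i)T]$ and $\vartheta=\gamma_0/\gamma$. By (\ref{rates}),
\[
r\,a_{ij}(l)\le a_{i+1,j}(l)\le r^{\vartheta}a_{ij}(l),\qquad b_{i+1,j}\ge r\,b_{ij}.
\]
This gives (\ref{orda}) with $r_i=r$. It also shows that $u_i^0$ is nonincreasing along the volley, so $u_i^0\le h_{i_1}$. By concavity, $r^\vartheta-r\le(1-\vartheta)(1-r)$. Hence, for $k<i$,
\[
u_{i+1}^k-ru_i^k\le u_{i+1}^0-ru_i^0\le(1-r)(1-\vartheta)h_{i_1}\le(1-r)\kappa .
\]
This is (\ref{ordu}), and Theorem~\ref{thm:main} applies. $\Box$

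Apart from (\ref{crit}), there is no restriction on $N$, on $|J|$, on the sizes of the volleys, or on the arrangement of the spikes within them.

\subsection{Narrow Volleys}

For a single narrow volley we can drop (\ref{rates}) and replace the margin in (\ref{crit}) by any fixed positive number. The allowed width does not depend on $N$ or on the shape of the synaptic onset. The onset may therefore be as fast as the volley, in which case the negative coefficients are not small.

\begin{prop}\label{prop:narrow}
Let $J=-g/N$. Fix $g>0$, $T$, $\eta$, and the restriction of $\epsilon$ to $[T/2,\infty)$. Assume that $\dot\eta(T)>0$ and that $\dot\eta(lT)\ge0\ge\dot\epsilon(lT)$ for $l\ge1$. Assume also that, for $l\ge1$, $\dot\epsilon$ has Lipschitz constant $k_l$ on $|t-lT|\le T/2$, with $\sum_llk_l<\infty$. Given $\mu,\Lambda>0$, there is a $\sigma_0>0$ with the following property. For every $N$, and every choice of $\epsilon$ on $(0,T/2)$ with $g|\dot\epsilon|\le\Lambda$ there, a regular state of period $T$ is asymptotically stable if $\phi_NT\le\sigma_0$ and all $h_i\ge\mu$.
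\end{prop}

\pf Take $\sigma_0<T/2$, and put $\theta=g\sigma_0\sum_llk_l$. Replace $J\dot\epsilon(\tau_{ij}(l))$ by $J\dot\epsilon(lT)$ in all coefficients with $l\ge1$, and mark the resulting quantities with a star. Then $\|\tilde L-\tilde L^*\|\le3\theta$ for $|z|\le1$, and $h_i^*\ge\mu/2$ if $\theta\le\mu/2$. All entries of the first column of $\tilde L^*$ equal
\[
m^*(z)=\sum_{l\ge1}\left[\dot\eta(lT)-g\dot\epsilon(lT)\right](1+\dots+z^{l-1}).
\]
We have $m^*(1)>0$, and ${\rm Re}\,[(1-z)m^*(z)]>0$ elsewhere in the closed disc. So $|m^*|$ has a positive lower bound there.

Let $X=(X_1,\xi_2,\dots,\xi_N)$, $\xi_1=0$, and $Y=\tilde L^*X$. Writing $s$ for the common value of the $s_i$, we have
\[
Y_1=m^*X_1+g\sum_{l\ge1}\dot\epsilon(lT)z^l\,\frac1N\sum_j\xi_j,\qquad
Y_i-Y_1=(s+h_i^*)\xi_i-\sum_{j<i}c_{ij}(0)\xi_j .
\]
The second equation gives $(\mu/2)|\xi_i|\le2\|Y\|+(\Lambda/N)\sum_{j<i}|\xi_j|$. By induction on $i$,
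\[
|\xi_i|\le\frac4\mu\left(1+\frac{2\Lambda}{\mu N}\right)^{i-1}\|Y\|\le\frac4\mu\,e^{2\Lambda/\mu}\|Y\|.
\]
The first equation then bounds $X_1$. Thus $\|X\|\le C\|Y\|$, where $C$ depends only on the fixed data, $\mu$ and $\Lambda$. If $3C\theta<1$, then $\tilde L(z)$ is invertible for $|z|\le1$, and Lemma~\ref{lem:non} applies. $\Box$

\subsection{Integrate-and-fire Neurons}

For a finite pulse, (\ref{pulse}) shows that (\ref{rates}) holds with $\gamma_0=\gamma=1$. Also $h_i=\dot v_i-E$. Proposition~\ref{prop:volley}, Theorem~\ref{thm:nec} and (\ref{twin}) give, in this order, the three parts of the following corollary.

\begin{cor}\label{cor:lif}
Consider a regular $(\sigma,t_0)$ state of the integrate-and-fire network (\ref{lif}), with $J=-g/N<0$ and a finite pulse with the same parameters. Let $E=1/(e^T-1)$.
\begin{itemize}
\item[a)] For every $N$ and $g$, the state is asymptotically stable if $\min_i\dot v_i>E$.
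\item[b)] For every $\mu>0$ there is an $N_0$, depending on $\mu$, $g$, $T$ and $S$, such that the state is unstable if $N\ge N_0$ and $\mu\le\min_i\dot v_i\le E-\mu$.
\item[c)] For every $N$, the state is unstable if $\dot v_i<E$ for a neuron that shares its phase with another.
\end{itemize}
\end{cor}

The number $E$ is the slope at threshold of an uncoupled neuron with period $T$. So the criterion compares each neuron with a free neuron firing at the network frequency. All of the states constructed in Sec.~\ref{sec:exist} satisfy a).

We can compare this with Lemma~1 of Ref.~\cite{chow}, which requires the matrices $M(l)=L(0)^{-1}c(l)$, $l\ge1$, to be positive. Let neuron 1 fire at time 0 and the other $N-1$ neurons at time $\tau\le\sigma$. Measure the negative coefficient by $\chi=\dot\epsilon(\tau)/(QE)$. Then
\[
h_2=\frac{gQE}{N}\left(N-1+e^{-\tau}-\chi\right),\qquad
M_{21}(l)=\frac{gQe^{-lT}}{N\dot v_2}\left[e^{-\tau}-\frac{\chi E\,(1+gQ/N)}{\dot v_1}\right].
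\]
Chow's theorem does not apply for any $\chi>0$. By (\ref{v1}), his lemma does not apply for $\chi>gQ+e^{-\tau}$. Corollary~\ref{cor:lif} gives stability for all $\chi<N-1+e^{-\tau}$. For large $T$ this whole range is realized by regular states, as $\tau$ increases from zero. For $N\ge3$ the bound is exact, since regular states beyond it are unstable by c).

Proposition~\ref{prop:volley} also covers the nonsaturating current $S(t)=e^{-\beta t}-e^{-\alpha t}$ used in Ref.~\cite{chow}. Let $\alpha>\beta>0$, both different from 1, and take $\gamma=\min(1,\beta)$. The function $\dot\epsilon+\gamma\epsilon$ is a multiple of the difference of two exponentials, and it rises from zero to a single maximum at a time $t_r$. Its derivative has the same sign as that of $e^{\gamma t}\dot\epsilon$. Hence (\ref{rates}) holds for $\sigma\le t_r$ and all large $t_0$, with $\gamma_0=\inf_{t\ge t_0}(-\ddot\epsilon/\dot\epsilon)$. The margin $1-\gamma_0/\gamma$ in (\ref{crit}) tends to zero exponentially as the gap $t_0$ grows.

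\section{Discussion and Conclusions}\label{sec:disc}

We have shown that a phase-locked state can remain stable when the perturbation series has large negative coefficients. Within a volley, a delay of an early spike advances the later ones. Under the ordering condition iii), the perturbations nevertheless obey the averaging relation (\ref{avg}). For separated inhibitory volleys with an exponential tail, as in Proposition~\ref{prop:volley}, the consequence is simple. Heterogeneity may spread a volley until its last neuron reaches the peak of the summed synaptic potential, and a regular state cannot lose stability before this happens. Under the bounds of Theorem~\ref{thm:nec}, a large network cannot go appreciably further.

These results do not classify all locked states. For wide volleys and tails which are not exponential, there is a gap between (\ref{crit}) and the necessary condition. Proposition~\ref{prop:volley} does not cover volleys that outlast the rise of the current, or splay-phase states whose spacing is shorter than the rise of the synaptic potential. The value of $N_0$ given by our proof is far too large to be of practical use. Finally, our stability statements are local, and we have not shown that the basin of attraction is uniform in $N$.

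\appendix

\section{From linear to nonlinear stability}\label{app:non}

We prove Lemma~\ref{lem:non}. The method is the standard one for Volterra equations, together with a check that no extra spikes appear. Constants may depend on the state. Put $D_{ijl}(n)=\delta_i(n)-\delta_j(n-l)$. For small $\delta$, subtracting (\ref{lock}) from the threshold condition gives
\begin{equation}
\sum_{j,l}c_{ij}(l)D_{ijl}(n)+R_i(n)=0,\qquad R_i(n)=\sum_{j,l}\psi_{ijl}(D_{ijl}(n)).
\label{full}
\end{equation}
By (R2), the Taylor remainders $\psi_{ijl}$ satisfy $\psi_{ijl}(0)=0$ and
\begin{equation}
|\psi_{ijl}(D)-\psi_{ijl}(D')|\le k_l\max(|D|,|D'|)\,|D-D'|.
\label{rem}
\end{equation}

{\em Small solutions are trajectories.} Suppose that $\|\delta(n)\|\le\nu$ for all $n$. Compute $v_i$ from the displaced spikes, and consider a spike of neuron $i$ for which (\ref{full}) holds. Fix a small $\rho_1>0$. During the time $\rho_1$ before this spike, (R2) shows that the slope of $v_i$ is at least $\dot v_i-C(\rho_1+\nu)>0$. So $v_i<1$ there. On the rest of the interval since the previous spike of $i$, compare $v_i$ with the locked potential, shifted so that the two previous spikes coincide. By (R1) they differ by at most $C\nu$. By (R3) and the reset, the locked potential is bounded away from 1 except during the last $\rho_1/2$ of its cycle. So $v_i<1$ on the whole interval if $\nu$ is small. The potentials depend only on earlier spikes. By induction over the spikes in order of occurrence, a small solution of (\ref{full}) is therefore the sequence generated by the threshold rule.

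{\em Stability.} Let the prescribed past have size $\nu$. For $n\ge0$ write
\[
\delta_1(n)=\sum_{n'=0}^nX_1(n'),\qquad \delta_i(n)=\delta_1(n)+X_i(n)\quad(i\ge2),
\]
and let $\|X\|_1=\sum_{n\ge0}\|X(n)\|$. Treating $n<l$ and $n\ge l$ separately, we find
\begin{equation}
|D_{ijl}(n)|\le C(\|X\|_1+\nu),\qquad \sum_{n\ge0}|D_{ijl}(n)|\le C(1+l)(\|X\|_1+\nu).
\label{Dbound}
\end{equation}
If the past is zero, the linear part of (\ref{full}) has generating function $\tilde L(z)\sum_nX(n)z^n$. So (\ref{full}) for $n\ge0$ reads
\[
\tilde L*X+Z+R(X)=0,
\]
where $*$ is convolution with the Taylor coefficients, and the linear contribution $Z$ of the past satisfies $\|Z\|_1\le C\nu$. By (\ref{rem}) and (\ref{Dbound}),
\[
\|R(X)\|_1\le C(\|X\|_1+\nu)^2,\qquad
\|R(X)-R(X')\|_1\le C(\|X\|_1+\|X'\|_1+\nu)\|X-X'\|_1 .
\]
The Taylor coefficients of $\tilde L$ are absolutely summable because $\sum_llk_l<\infty$. Wiener's lemma~\cite{wiener} states that the reciprocal of a nowhere vanishing, absolutely convergent Fourier series is again such a series. If $\Delta$ has no zero in the closed disc, then $1/\Delta$ is also analytic inside it, so its Taylor coefficients are absolutely summable. By Cramer's rule the same is true of $\tilde L^{-1}$. For small $\nu$, the map $X\mapsto-\tilde L^{-1}*(Z+R(X))$ is therefore a contraction of a ball $\|X\|_1\le C\nu$ into itself. Its fixed point gives $\sup_n\|\delta(n)\|\le C\nu$, and every $\delta_i(n)$ tends to $\sum_{n'}X_1(n')$.

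{\em Instability.} Let $z_0$ be a zero of $\Delta$ of least modulus $r<1$. Then $r>0$, since $\Delta(0)=\prod_i\dot v_i$. Choose $x$ with $L(z_0)x=0$, $\|x\|=1$, and one entry equal to 1. The sequence $\delta^0(n)={\rm Re}\,(z_0^{-n}x)$, $n\le0$, solves (\ref{series}). We seek a solution of (\ref{full}) for $n\le0$ of the form $\delta=\nu\delta^0+\zeta$, using the norm $\|\zeta\|_*=\sup_{n\le0}r^{-2|n|}\|\zeta(n)\|$.

The Taylor series of $L(z)^{-1}$ converges absolutely at $|z|=r^2$. So convolution with it is bounded in this norm and inverts the linear part of (\ref{full}). On the ball $\|\zeta\|_*\le\nu$, (\ref{rem}) shows that $R$ has norm at most $C\nu^2$ and Lipschitz constant at most $C\nu$. For small $\nu$, the contraction principle gives a solution with $\|\zeta\|_*\le C\nu^2$. Fix such a $\nu$, small enough that $\|\delta(0)\|\ge\nu/2$. Since $\|\delta(n)\|\le2\nu r^{|n|}$, starting this trajectory far enough in the past gives an arbitrarily small perturbation which grows to size $\nu/2$. $\Box$

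\section{A stable pair of neurons with $G'(\phi)<0$}\label{app:two}

Consider two neurons without self-coupling, so that $K_{11}=K_{22}=\eta$ and $K_{12}=K_{21}=J\epsilon$. With $\phi=\phi_2-\phi_1$, the quantity in Theorem~2 of Ref.~\cite{chow} is
\[
G'(\phi)=T\sum_{l\ge0}\left[c_{12}(l)+c_{21}(l)\right].
\]
Yoshioka~\cite{yoshioka} has already observed that criteria based on $G$ can be unreliable. The following example shows that $G'(\phi)>0$ is not necessary for stability.

Let $T=1$ and $\phi=1/4$. Choose kernels which are smooth for $t>0$, have bounded derivatives, vanish for $t\ge3/2$, and satisfy
\[
\dot\eta(1)=2,\qquad J\dot\epsilon(1/4)=-11/2,\qquad J\dot\epsilon(3/4)=1,\qquad J\dot\epsilon(5/4)=4.
\]
These values are compatible with $J<0$ and a nonnegative $\epsilon$ with a single maximum. Define the currents by (\ref{lock}). Then $\dot v_1=3$ and $\dot v_2=1/2$, so both potentials are below threshold just before firing. To obtain (R3) on the rest of the cycle, subtract from $\eta$, for $t>0$, a large multiple of a smooth function which is positive on $[0,1)$ and zero on $[1,\infty)$. This changes neither (\ref{lock}) nor the coefficients. We have
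\[
\det L(z)=\det\begin{pmatrix}3-2z&-z\\ \frac{11}2-4z&\frac12-2z\end{pmatrix}=\frac32(1-z).
\]
Thus $\Delta\equiv3/2$, and the state is asymptotically stable by Lemma~\ref{lem:non}. However, $G'(\phi)=-1/2$. The derivation in Ref.~\cite{chow} leaves the firing times of one neuron unperturbed. A valid replacement for every $N$ is the necessary condition $\Delta(1)\ge0$, which follows from Lemma~\ref{lem:non} because $\Delta(0)>0$.

\end{document}
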